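# Universal Visual Search from Inner-Scene Similarity: An Algorithm and Matching Limitations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how quickly a first target can be found among $n$ candidates whose identities come from an unknown, isometry-invariant random field on the feature space. The benchmark is an ideal observer who knows the law of this field. We construct one scan order, computed from the features alone, that competes with this observer for all such laws and all query budgets. If the similarities form a hierarchy of bounded branching and depth $O(\log n)$, the order attains a $1-o(1)$ fraction of the ideal success probability using $n^{O(1/\log\log n)}$ times as many queries. For a bounded number of Euclidean features of $O(\log n)$ bits each, and measurable fields that extend invariantly to two more dimensions, the same slowdown attains the ideal probability up to a polylogarithmic factor. With no extra queries, a variant loses a factor $2^{O(\sqrt{\log n})}$ in both settings. This factor and the slowdown are optimal up to the constants in the exponents, even for algorithms that know the exact mean and covariance. In the hierarchical setting, farthest-first search and search by linear estimation can both be slower than the ideal observer by a factor $\Omega(n^{1/3})$.

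## 1 Introduction

A vision system with an expensive recognizer must decide where to apply it first. Studies of human attention initially separated pop-out tasks from tasks that need a serial scan [18]. Duncan and Humphreys [7] argued that difficulty varies continuously and depends on similarity, because items that look alike can be dismissed together.

Avraham and Lindenbaum [2] made this idea computational, and later applied it to human performance with Yeshurun [3]. In their deterministic model, the size of a metric cover gives the worst-case number of queries. A farthest-first algorithm, FLNN, meets this bound without knowing any parameter of the task. In their stochastic model, the covariance of two identities is a function of feature distance, and the VSLE algorithm chooses queries by linear estimation. They gave no bound on search time in this model, and named as future work a bound suited to statistically typical scenes.

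When the joint law of the identities is known, minimizing the expected time to the first target is min-sum set cover, which a greedy rule approximates within a factor of 4 [8]. Good orders can also be learned from sample scenes [5]. Bayesian active search [9] likewise starts from a specified model. Guarantees without a known prior have used a score that is monotonically related to success [6], or regularity of the target class [10]. Maximin designs are optimal for Gaussian fields in a limit of weak correlation [11]. The closest work to our hierarchical setting is that of Pemantle and Peres [17]. They give symmetry and branching conditions under which one randomly labeled tree is more likely than another to contain a path with any prescribed property. We need to select, inside a given irregular set, a small subset that approximately dominates all subsets of a given size.

This work determines how well one can search knowing only that the statistics of the identities depend on the distances between candidates. We give an algorithm that uses no prior, and prove that it is within subpolynomial factors of an observer who knows the prior completely. The result holds for hierarchies of bounded branching and logarithmic depth. It also holds for Euclidean features of bounded dimension and logarithmic precision, under the invariance assumption of Sect. 2.2. We prove matching lower bounds, which remain valid when the second order statistics are known exactly.

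**Paper outline:** Sect. 2 defines the model. Sect. 3 bounds the performance of all algorithms. Sect. 4 presents the algorithm, its guarantees and a measure of task difficulty. Sect. 5 compares it with FLNN and VSLE.

## 2 Framework

### 2.1 The Context – Candidates and Feature Spaces

A scene provides a set $X$ of $n$ candidates, which are distinct points of a feature space. Each has a label $l(x)$, equal to 1 for a target and 0 otherwise. A query to the recognition oracle reveals one label. We consider two feature spaces, each with integer parameters $m\ge1$ and $D\ge2$.

**Hierarchical features.** The space is $\mathbb N^D$. Distinct words whose longest common prefix has length $i$ are at distance $2^{-i}$. The candidates satisfy $X\subseteq\{0,\dots,2^m-1\}^D$. This describes any hierarchical clustering of depth $D$ in which a cluster splits into at most $2^m$ parts.

**Euclidean features.** Here $X\subset[0,1)^m$, and each dyadic cube of side $2^{-D}$ contains at most one candidate. This is the case when each of the $m$ features has $D$ bits.

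We call $D$ the *depth* in both cases. The case of main interest is $D=O(\log n)$. Logarithms are to base 2. The constants $C$, and those implicit in $O(\cdot)$, may depend on $m$.

### 2.2 The Source of Information

Our hypothesis is that two configurations with the same pairwise distances have the same joint law of labels.

**Definition 1.** *For hierarchical features, an 'invariant prior' is a law of $(l(x))_{x\in\mathbb N^D}$ that is invariant under the isometries of $\mathbb N^D$.*

*For Euclidean features, regard $\mathbb R^m$ as a subspace of $\mathbb R^{m+2}$. An 'invariant prior' is given by a jointly measurable random function $\zeta:\mathbb R^{m+2}\to[0,1]$ whose law is invariant under isometries. Given $\zeta$, the labels are independent and $P(l(x)=1)=\zeta(x)$.*

The two extra dimensions are available for any model defined consistently in all dimensions, such as a thresholded Gaussian field with covariance $e^{-\|x-y\|}$. We assume nothing about the frequency of targets, their margin from non-targets, or the decay of correlations.

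### 2.3 Measures of Performance

Let $\mathrm{hit}(S)$ be the probability that $S\subseteq X$ contains a target. Let $\mathrm{succ}_A(t)$ be the probability that algorithm $A$ finds a target within $t$ queries. All answers are negative until the first target is found, so an algorithm is just a possibly random ordering of $X$. An *ideal observer*, who knows the prior and the budget $t$, therefore succeeds with probability
$$\mathrm{opt}(t)=\max_{S\subseteq X,\ |S|\le t}\mathrm{hit}(S).$$

**Definition 2.** *An algorithm $A$ has 'slowdown' $\Lambda$ and 'loss' $\kappa$ on $X$ if $\mathrm{succ}_A(\Lambda t)\ge \mathrm{opt}(t)/\kappa$ for every invariant prior and every integer $t\ge1$.*

A loss close to 1 means that the algorithm nearly matches every quantile of the ideal search time, up to the factor $\Lambda$.

## 3 Bounds on the Performance of All Algorithms

**Theorem 1.** *Let $w$ be an integer with $\log D\le w\le\sqrt D/30$. In both feature spaces there are a set $X$ of depth $D$ with $n\ge2^{D/13}$, a budget $t$, and a finite family of invariant priors such that:*

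1. *All the priors have the same mean and the same covariance function, which is non-increasing in the distance.*
2. *For every randomized algorithm $A$, even one that knows the family, some prior in the family gives*
$$\mathrm{succ}_A\big(2^{D/(200w)}\,t\big)\le 2^{-w}\,\mathrm{opt}(t).$$

**Proof:** We use only one feature. The set $X$ is a union of many parts that branch at different scales, and each prior rewards just one part.

*The candidates.* Fix powers of two $k\ge2$ and $b\ge4$, and an integer $r\ge1$. Put $\beta=4b^2$, $s=bk^r$ and $t=sb^{2r}$. Divide the positions $1,\dots,2kr$ into $r$ consecutive blocks of length $2k$. For $\tau\in\{1,\dots,k\}^r$, let $F_\tau$ contain the $\tau_i$-th and the $(2k+1-\tau_i)$-th position of each block $i$. Let $X_\tau$ consist of the numbers
$$\sum_{j\in F_\tau}d_j\beta^{-j}+\frac{d_*}{s}\,\beta^{-2kr-1},\qquad d_j\in\{1,\dots,b\},\quad d_*\in\{0,\dots,s-1\}.$$
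These sets are disjoint and have $t$ elements each. Let $X$ be their union. Its elements have at most $9kr\log b$ bits. For hierarchical features we use their binary expansions, padded with zeros.

Candidates with the same first $j$ digits in base $\beta$ lie in an interval of length $\beta^{-j}/(2b)$. Candidates that first differ in digit $j\le 2kr$ are at least $\beta^{-j}/2$ apart.

*The priors.* For each position $j$, independently, partition the feature space into *$j$-regions*. In the hierarchical space these are the classes of words with the same first $j\log\beta$ symbols. In the Euclidean space they are the slabs on which $\lfloor b\beta^j\langle\theta_j,z\rangle+u_j\rfloor$ is constant, where $\theta_j$ is a standard Gaussian vector and $u_j$ is uniform on $[0,1]$.

Two points at distance $d$ share a slab with a probability that is non-increasing in $d$ and at most $1/(b\beta^jd)$. An interval of length $d$ meets at most $1+b\beta^jd$ slabs on average. Hence, in both spaces:

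(a) If $j'\ge j$, two candidates that first differ in digit $j$ share a $j'$-region with probability at most $2\beta^{j-j'}/b$.

(b) If $j'\le j$, a group of candidates with the same first $j$ digits meets at most $1+\beta^{j'-j}/2$ of the $j'$-regions on average.

Keep each region independently with probability $1/b$. Let $Z_\tau$ be the set of points whose $j$-region is kept for every $j\in F_\tau$. The prior $P_\tau$ is the following mixture.

- With probability $1/2$, each point of $Z_\tau$ is independently a target with probability $1/s$, and there are no other targets. We call this the *main case*.
- For each $\tau'\ne\tau$, with probability $1/(2s^2)$ the target set is $Z_{\tau'}$. These cases have total probability at most $1/b$.
- Otherwise there are no targets.

This prior is invariant, and its mean does not depend on $\tau$. For $x\neq y$,
$$E[l(x)l(y)]=\frac1{2s^2}\sum_{\tau'}P(x,y\in Z_{\tau'}),$$
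where the sum includes $\tau$. This does not depend on $\tau$ and is non-increasing in the distance, which proves part 1.

*The ideal observer.* In the main case, the number $Y$ of targets in $X_\tau$ has mean 1. Condition on $x\in X_\tau$ being a target. For $j\in F_\tau$, let $e$ be the number of positions of $F_\tau$ that are at least $j$. At most $sb^e$ members of $X_\tau$ first differ from $x$ in digit $j$. By (a), each is a target with conditional probability at most
$$s^{-1}b^{-e}\prod_{i\ge0}(1+2\beta^{-i})\le4s^{-1}b^{-e}.$$
The point $x$ and the candidates differing from it only in $d_*$ add at most 2 to the conditional mean of $Y$. Thus $EY^2\le8r+2\le10r$. Since $P(Y>0)\ge(EY)^2/EY^2$, we get $\mathrm{opt}(t)\ge1/(20r)$.

*The other parts.* Consider $\tau'\ne\tau$, and let $i$ be the first index at which they differ. Let $j$ be the $\tau_i$-th position of block $i$ if $\tau'_i>\tau_i$, and its $(2k+1-\tau_i)$-th position otherwise. If $F_\tau$ has $e$ positions up to $j$, then $F_{\tau'}$ has $e-1$.

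For fixed $(i,\tau_i')$, the candidates of all these sets $X_{\tau'}$ therefore form $b^{e-1}$ groups according to their first $j$ digits. By (b), a group meets $Z_\tau$ with probability at most $b^{-e}\prod_{h\ge0}(1+\beta^{-h}/2)\le2b^{-e}$. Sum over the $r(k-1)$ choices of $(i,\tau'_i)$ and add the cases other than the main one. Under $P_\tau$, every $S\subseteq X$ then satisfies
$$\mathrm{hit}(S)\le |S\cap X_\tau|/t+2kr/b.$$

*Conclusion.* The law of the order used by $A$ does not depend on $\tau$. For some $\tau$, its first $\Lambda t$ entries contain on average at most $\Lambda t k^{-r}$ members of $X_\tau$. For this $\tau$,
$$\mathrm{succ}_A(\Lambda t)\le20r\big(\Lambda k^{-r}+2kr/b\big)\,\mathrm{opt}(t).\tag{1}$$

Take $k=2$, $b=2^{4w}$, $r=\lfloor D/(72w)\rfloor$ and $\Lambda=2^{r/2}$. The candidates have at most $D$ bits. Also $r\ge D/(100w)\ge6w$, so $n\ge b^{2r}\ge2^{D/13}$ and $\Lambda\ge2^{D/(200w)}$. Since $20r\le D\le2^w$, each of the two terms in the coefficient in (1) is at most $2^{-2w}$. ∎

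Note that a subpolynomial slowdown requires some restriction on the depth. Fix $0<\alpha\le1$, and take $k=\Theta(r^\alpha)$, $b=\Theta(r^4)$ and $\Lambda=k^{r/2}$ in (1). The depth is then $O((\log n)^{1+\alpha})$, and a slowdown of $n^{\Omega(\alpha)}$ still leaves an unbounded loss.

## 4 A Universal Search Algorithm

FLNN lowers the priority of a candidate after a single query near it. Our algorithm gives each cluster a quota of queries, and inhibits a candidate by one unit for each scale at which its cluster has filled the quota. This is a graded form of inhibition of return [13]. The right quotas depend on the prior, so we interleave a small family of them, in the manner of Levin's universal search [14].

### 4.1 The Algorithm: Least Inhibited First – LIF

Fix an integer $1\le w\le D$, and put $L=\lceil D/w\rceil$ and $B=2^{mw}$. A *cell of level $j$*, for $0\le j\le L$, is a nonempty class of candidates that share their first $\min(jw,D)$ symbols, or that share a dyadic cube of side $2^{-jw}$. Cells of different levels are regarded as different. They form a tree with root $X$, singleton leaves, and at most $B$ children per cell. In particular $n\le B^L$.

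**Definition 3.** *A 'profile' is a sequence $\sigma$ of integers $L\ge\sigma_0\ge\dots\ge\sigma_L=0$. Its 'quotas' are $c_j=2^{L-j}B^{\sigma_j}$. A set is 'admissible' for $\sigma$ if it has at most $c_j$ members in each cell of level $j$, for every $j$. A level-$j$ cell $v$ is 'full' for $\sigma$ and a set $S$ if $S\cap v$ has an admissible subset of size $c_j$.*

There are $\binom{2L}{L}\le4^L$ profiles. The largest size $\rho(v)$ of an admissible subset of $S\cap v$ equals $|S\cap v|$ at a leaf. At other cells,
$$\rho(v)=\min\Big(c_j,\sum_{u\text{ child of }v}\rho(u)\Big).\tag{2}$$

The algorithm $\mathrm{LIF}_w$ is as follows.

- *For each profile, build a list of all the candidates, starting from the empty list:*
  - *The 'inhibition' of an unlisted candidate is the number of cells that contain it and are full for the set listed so far.*
  - *Append an unlisted candidate of least inhibition, and repeat.*
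- *Query the first entry of every list, then the second entry of every list, and so on, skipping repetitions. Stop at the first target.*

By (2), the order is computable in polynomial time when $D=O(\log n)$.

**Lemma 1.** *Let $N,J\ge1$ be integers. Let $S$ contain the first $N(B+1)^{J-1}$ entries of the list of $\sigma$, or the whole list if it is shorter. Then at least one of the following holds:*

1. *$S$ contains an admissible set of size $N$.*
2. *Every candidate outside $S$ lies in at least $J$ cells that are full for $\sigma$ and $S$.*

We call $\sigma$ *wide* if the first alternative holds, and *narrow* otherwise.

**Proof:** A full cell stays full as the list grows, so the inhibitions of successive entries do not decrease. Let $S_k$ be the initial part of the list consisting of the entries appended with inhibition at most $k$. Every candidate outside $S_k$ lies in more than $k$ cells that are full for $S_k$.

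The set $S_0$ is admissible, since a candidate in no full cell can be added to an admissible set. If $|S_0|\ge N$, the first alternative holds. Otherwise it suffices to show that $|S_k|\le(B+1)|S_{k-1}|$ for $k\ge1$, since then $S_{J-1}\subseteq S$.

An entry $x\in S_k\setminus S_{k-1}$ lies in the same $k$ full cells for $S_{k-1}$ as at the moment it is appended. Charge $x$ to the deepest of them, $v$, of level $j<L$. Let $u$ be the child of $v$ containing $x$. No cell from $u$ down to $\{x\}$ is full at that moment, so by (2), appending $x$ raises $\rho(u)$ by one.

Hence at most $Bc_{j+1}\le Bc_j\le B|S_{k-1}\cap v|$ entries are charged to $v$. Each charged cell is full and has exactly $k-1$ full proper ancestors for $S_{k-1}$, so the charged cells are disjoint. Summing over them gives $|S_k\setminus S_{k-1}|\le B|S_{k-1}|$. ∎

### 4.2 Decomposing the Target Set

We split a target set into pieces, each described by one profile. This is the uniformization device of discretized projection theory [4]. We use it in two situations.

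- For a Borel set in $[0,1]^{D+1}$, the *level-$j$ density* at a point is the measure of the section obtained by fixing the first $jw+1$ coordinates.
- For a bounded Borel set in a Euclidean space, it is the fraction that the set occupies of the *level-$j$ cube* containing the point. These cubes are the dyadic cubes of side $2^{-jw}$.

**Lemma 2.** *Any such set $K$ has a partition into possibly empty Borel pieces $K_\sigma$, one for each profile, with the following property for every $j<L$. The level-$j$ density of $K_\sigma$ is at most $B^{-\sigma_j}$ everywhere. If $\sigma_j<L$, it exceeds $B^{-\sigma_j-1}$ at every point of $K_\sigma$.*

**Proof:** For $j=L-1,\dots,0$, split each current piece according to the value of $\sigma_j=\min(L,\lfloor\log_B(1/f)\rfloor)$, where $f$ is its level-$j$ density. We have $\sigma_j\ge\sigma_{j+1}$, because $f$ is an average of values that are at most $B^{-\sigma_{j+1}}$. This split and the later ones keep or remove whole level-$j$ sections or cubes. On those that are kept, the level-$j$ density does not change. ∎

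Note that if $j<L$ and $\sigma_j=L$, then $c_j>n$. So the lower bound on the density is available whenever a cell of level $j<L$ is full.

### 4.3 Hierarchical Features

**Theorem 2.** *For hierarchical features and $w=\lceil(\log D)/(8m)\rceil$, the algorithm $\mathrm{LIF}_w$ has slowdown $2^{O(D/\log D)}$ and loss $1+1/D$ on every $X$.*

We use the representation of Austin and Panchenko [1, Theorem 1]. Attach independent variables $U_a$, uniform on $[0,1]$, to all words $a$ of length $0,\dots,D$. For every invariant prior there is a Borel set $K\subseteq[0,1]^{D+1}$ such that the following rule generates the prior: $l(x)=1$ exactly when the vector of variables on the prefixes of $x$ belongs to $K$.

Apply Lemma 2 to $K$. Let $l_\sigma(x)$ indicate that this vector belongs to $K_\sigma$, and put $p_\sigma=E\,l_\sigma(x)$. Let $\mathcal F_j$ be generated by the variables on words of length at most $jw$. For a cell $v$ of level $j<L$, write $f_\sigma(v)=E[l_\sigma(x)\mid\mathcal F_j]$, where $x\in v$. This is the level-$j$ density of $K_\sigma$, evaluated on the common prefix of $v$.

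The next estimate is of the kind used for percolation on trees [15]. It holds for every $w$.

**Lemma 3.** *Let $v$ have level $j<L$, and let $I\subseteq v$ be admissible for $\sigma$. Put $Y=\sum_{y\in I}l_\sigma(y)$ and $\mu=|I|f_\sigma(v)$. For every $h\ge j$,*
$$E[Y^2\mid\mathcal F_j]\le B2^{L-j}\mu,\qquad E\big[(Y-E[Y\mid\mathcal F_h])^2\mid\mathcal F_j\big]\le B2^{L-h}\mu .$$

**Proof:** Give a pair $y\neq y'$ in $I$ the type $i$ if its deepest common cell has level $i-1$. Give the pairs $y=y'$ the type $L$. Each $y$ has at most $Bc_i$ partners of type $i$.

Condition on $\mathcal F_j$ and on the variables on all prefixes of $y$. For a partner of type $i<L$, the probability that $l_\sigma(y')=1$ is an average of level-$i$ densities, so it is at most $B^{-\sigma_i}$. For $i=L$ this bound is trivial. The pairs of type $i$ thus contribute at most $\mu Bc_iB^{-\sigma_i}=\mu B2^{L-i}$ to $E[Y^2\mid\mathcal F_j]$. Summing over $i>j$ gives the first inequality.

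For $h\ge L$ the left side of the second inequality is zero. For $h<L$, the indicators in different level-$h$ cells are independent given $\mathcal F_h$. Only the types $i>h$ therefore contribute to the conditional variance. ∎

Taking $v=X$ and applying the second moment inequality, we obtain
$$\mathrm{hit}(I)\ge |I|\,p_\sigma/(B2^L)\qquad\text{for every $I$ admissible for }\sigma.\tag{3}$$

**Proof of Theorem 2:** A full cell offers only a small chance of finding a target. We show that a missed target forces so many of these chances that scenes with a miss are rare compared with scenes with a success.

Set
$$\varepsilon=\frac1D,\qquad \eta=\frac1{4B^2},\qquad k=\Big\lceil\log\frac8{\varepsilon\eta^2}\Big\rceil,\qquad R=\Big\lceil\frac1\eta\ln\frac8{\varepsilon\eta}\Big\rceil,$$
and let $J=k(R+1)$ and $N=2B8^LDt$. Let $S$ be the union of the first $N(B+1)^{J-1}$ entries of all the lists. The algorithm covers $S$ within $4^LN(B+1)^{J-1}$ queries. Since $B\le2^mD^{1/8}$, we have $J=O(D^{1/4}\log^2D)$. Also $L=O(D/\log D)$, so the number of queries is $2^{O(D/\log D)}t$.

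It remains to show that $\mathrm{hit}(S^*)\le(1+\varepsilon)\,\mathrm{hit}(S)$ whenever $|S^*|\le t$.

*Wide profiles.* By (3), a wide profile has $p_\sigma\le B2^L\,\mathrm{hit}(S)/N$. The probability that $l_\sigma(x)=1$ for some $x\in S^*$ and some wide $\sigma$ is therefore at most
$$t\,4^LB2^L\,\mathrm{hit}(S)/N=\varepsilon\,\mathrm{hit}(S)/2.$$

*Narrow profiles.* Let $\mathcal E$ be the event that $S$ contains no target, but $l_\sigma(x)=1$ for some $x\in X$ and some narrow $\sigma$. We prove that $P(\mathcal E)\le\varepsilon\,\mathrm{hit}(S)/2$, which completes the proof.

Call a level $j<L$ *promising* if there are a profile $\sigma$ and a level-$j$ cell $v$, full for $\sigma$ and $S$, with $f_\sigma(v)>B^{-\sigma_j-1}$. This event belongs to $\mathcal F_j$. On $\mathcal E$ the target $x$ is outside $S$, so Lemmas 1 and 2 give at least $J$ promising levels.

At a promising level $j$ we define a *trial*, which is used only in the analysis. By a fixed rule, choose such a pair $(\sigma,v)$ and an admissible $I\subseteq S\cap v$ of size $c_j$. In the notation of Lemma 3, $\mu>2^{L-j}/B$. The trial *signals* if $E[Y\mid\mathcal F_{j+k}]\ge\mu/2$. The Paley–Zygmund and Chebyshev inequalities, with Lemma 3, give
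$$P(\text{signal}\mid\mathcal F_j)\ge\frac{\mu}{4B2^{L-j}}\ge\eta,\tag{4}$$
$$P(\text{signal and }Y=0\mid\mathcal F_j)\le\frac{4B2^{L-j-k}}{\mu}\le\frac{2^{-k}}\eta\le\frac{\varepsilon\eta}8.\tag{5}$$

Scan the levels in increasing order and start a trial at the first promising level $j$. If it signals, stop. Otherwise resume the scan at level $j+k$. Let $q_i$ be the probability that an $i$-th trial starts, and let $q=\sum_iq_i$.

The event that the $i$-th trial starts at level $j$ belongs to $\mathcal F_j$, so (4) and (5) apply to each trial. In particular,
$$q_{R+1}\le(1-\eta)^Rq_1\le\varepsilon\eta q/8.$$
At most one trial signals, and $Y>0$ implies that $S$ contains a target. Hence
$$\mathrm{hit}(S)\ge(\eta-\varepsilon\eta/8)\,q\ge\eta q/2.$$

On $\mathcal E$, either some trial signals with $Y=0$, or no trial signals. In the latter case at least $J/k=R+1$ trials start, since each trial accounts for at most $k$ promising levels. Therefore
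$$P(\mathcal E)\le\varepsilon\eta q/8+q_{R+1}\le\varepsilon\eta q/4\le\varepsilon\,\mathrm{hit}(S)/2.\qquad∎$$

**A Difficulty Measure.** The decomposition also yields a stochastic counterpart of the cover size of [2]. The covering elements now have different sizes and different prices.

**Definition 4.** *The 'priced cover' $c_\sigma(X)$ is the least total quota of a family of cells covering $X$. Put $\Phi(t)=\sum_\sigma p_\sigma\min(t,c_\sigma(X))$.*

**Proposition 1.** *For hierarchical features and every $w$,*
$$\Phi(t)/(B8^L)\le\mathrm{opt}(t)\le B\,\Phi(t),$$
*and $\mathrm{LIF}_w$ has slowdown $4^L$ and loss $B^28^L$.*

**Proof:** A level-$j$ cell $v$ contains an $x$ with $l_\sigma(x)=1$ with probability at most $Bc_jp_\sigma$. If $j=L$ or $\sigma_j=L$, this follows from $|v|\le c_j$. Otherwise the event implies $f_\sigma(v)>B^{-\sigma_j-1}$, and Markov's inequality applies. For each $\sigma$, sum either over a cheapest cover or over the $t$ queried candidates. This gives the upper bound.

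For the set $S_0$ of Lemma 1, every candidate lies in a full cell, possibly its own leaf. The topmost full cells partition $X$, and each contains its quota of members of $S_0$. So $|S_0|\ge c_\sigma(X)$, and the first $\min(t,c_\sigma(X))$ entries of the list are admissible. Apply (3) to the profile with the largest term of $\Phi(t)$. The first $t$ entries of its list contain a target with probability at least $\Phi(t)/(B8^L)$, and the algorithm covers them within $4^Lt$ queries. ∎

### 4.4 Euclidean Features

**Theorem 3.** *For Euclidean features and every $1\le w\le D$, the algorithm $\mathrm{LIF}_w$ has slowdown $32^{\lceil D/w\rceil}$ and loss $CD\,4^{mw}$ on every $X$.*

With the value of $w$ in Theorem 2, the slowdown is $2^{O(D/\log D)}$ and the loss is $O(D^{5/4})$.

Different cells need not be conditionally independent here, so we average over rotations. Put $M=m+2$, and let $g$ be a uniformly random orthogonal map of $\mathbb R^M$. For a bounded Borel set $K\subset\mathbb R^M$, define
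$$V_K(S)=E_g\,\mathrm{vol}\Big(\bigcup_{x\in S}(K-gx)\Big).$$
A *box* is a product $Q\times v$ of a cube $Q\subset\mathbb R^M$ and a cell $v$ of the same level. The boxes form a forest. The next lemma follows Kaufman's Fourier method for projections [12]; see also [16].

**Lemma 4.** *For $x\in S$, let $\varphi_x:\mathbb R^M\to[0,a]$ be measurable and vanish outside $K$. Let $\nu=\sum_x\varphi_x(z)\,dz\otimes\delta_x$ have total mass $\|\nu\|$. If $\nu(Q\times v)\le a\,\mathrm{vol}(Q)$ for every box, then $\|\nu\|\le CDBa\,V_K(S)$.*

**Proof:** The function $F_g(z)=\sum_x\varphi_x(z+gx)$ has integral $\|\nu\|$ and vanishes outside $\bigcup_x(K-gx)$. By the Cauchy–Schwarz inequality and Plancherel's theorem, it suffices to prove
$$E_g\int|\widehat F_g(\xi)|^2\,d\xi\le CDBa\|\nu\|.$$

*Frequencies $|\xi|\le1$.* Since $|gx|\le\sqrt m$, the condition on level-0 boxes bounds the integral of $F_g$ over any unit cube by $Ca$. Hence
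$$\int_{|\xi|\le1}|\widehat F_g|^2\le e^{\pi}\iint e^{-\pi|z-z'|^2}F_g(z)F_g(z')\,dz\,dz'\le Ca\|\nu\|.$$

For the other frequencies, write $\widehat F_g(\xi)=\sum_x\widehat\varphi_x(\xi)e^{2\pi i\langle\omega,x\rangle}$, where $\omega$ is the projection of $g^{T}\xi$ on $\mathbb R^m$. Because $M=m+2$, the vector $\omega$ is uniform in the $m$-dimensional ball of radius $|\xi|$. For $R/2<|\xi|\le R$, its density is at most $CR^{-m}e^{-\pi|\omega|^2/R^2}$. Thus $E_g|\widehat F_g(\xi)|^2\le C\Psi_R(\xi)$ on this shell, where
$$\Psi_R(\xi)=\sum_{x,y}\widehat\varphi_x(\xi)\overline{\widehat\varphi_y(\xi)}\,e^{-\pi R^2|x-y|^2}.$$
The function $\Psi_R$ is nonnegative for all $\xi$.

*Shells $R=2^k$ with $1\le k\le Lw$.* Inserting the weight $e^{-\pi|\xi|^2/R^2}$ gives
$$\int_{|\xi|\le R}\Psi_R\le e^\pi R^M\iint e^{-\pi R^2|u-u'|^2}\,d\nu(u)\,d\nu(u').$$
A dyadic cube of side $1/R$ in $\mathbb R^m$ contains at most $B$ cells of level $\lceil k/w\rceil$. A dyadic cube of that side in $\mathbb R^{M+m}$ therefore has $\nu$-measure at most $BaR^{-M}$. So each of these $Lw\le2D$ shells contributes at most $CBa\|\nu\|$.

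*Shells $R=2^k$ with $k>Lw$.* Each dyadic cube of side $1/R$ contains at most one candidate, so $\sum_ye^{-\pi R^2|x-y|^2}\le C$. It follows that $\Psi_R(\xi)\le C\sum_x|\widehat\varphi_x(\xi)|^2$. These shells together contribute at most $C\sum_x\int\varphi_x^2\le Ca\|\nu\|$. ∎

**Proof of Theorem 3:** Use Lemma 1 with $J=1$ and $N=8^Lt$. Let $S$ be the union of the first $N$ entries of all the lists. The algorithm covers $S$ within $32^Lt$ queries. We first show that
$$V_K(S^*)\le CDB^2\,V_K(S)\tag{6}$$
for every bounded Borel set $K$ and every $S^*\subseteq X$ with $|S^*|\le t$. Split $K$ by Lemma 2.

*Wide profiles.* Take $\varphi_x=1_{K_\sigma}$ for $x$ in an admissible subset of $S$ of size $N$, and $\varphi_x=0$ otherwise. A level-$j$ box has measure at most $c_jB^{-\sigma_j}\mathrm{vol}(Q)\le2^L\mathrm{vol}(Q)$. Lemma 4 gives $N\,\mathrm{vol}(K_\sigma)\le CDB2^LV_K(S)$. The wide pieces therefore contribute to $V_K(S^*)$ at most
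$$t\sum_{\sigma\text{ wide}}\mathrm{vol}(K_\sigma)\le CDB\,V_K(S).$$

*Narrow profiles.* We treat these together, to avoid paying for their number. Call a box $Q\times v$ of level $j<L$ *rich* if, for some $\sigma$, the cell $v$ is full for $\sigma$ and $S$, and $K_\sigma$ has density greater than $B^{-\sigma_j-1}$ in $Q$. If $z$ belongs to a narrow piece and $x\in X\setminus S$, then $(z,x)$ lies in a rich box, by Lemmas 1 and 2. Let $\mathcal R$ be the finite, disjoint family of rich boxes that have no rich proper ancestor.

As in Frostman's lemma, give the members of $\mathcal R$ nonnegative weights of maximum total $W$, subject to the following constraints. For every box $Q\times v$, the members at or below it have total weight at most $\mathrm{vol}(Q)$.

By maximality, each member lies at or below a box whose constraint is tight. The topmost tight boxes thus cover $\mathcal R$, and the volumes of their cubes sum to $W$. Every box satisfies $\mathrm{vol}\big(\bigcup_{x\in v}(Q-gx)\big)\le C\,\mathrm{vol}(Q)$. So the narrow pieces contribute at most $V_K(S)+CW$ to $V_K(S^*)$.

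To bound $W$, consider a member $Q\times v$ of $\mathcal R$, of level $j$, and a profile $\sigma$ that makes it rich. Spread its weight uniformly on $(K_\sigma\cap Q)\times I$, where $I\subseteq S\cap v$ is admissible and has size $c_j$. Let $\nu$ be the sum of these measures. Its densities satisfy $\varphi_x\le B^{\sigma_j+1}/c_j\le B$. A box $Q'\times v'$ of level $i>j$ below this member has measure at most
$$\mathrm{vol}(Q)\cdot\frac{B^{-\sigma_i}\,\mathrm{vol}(Q')}{B^{-\sigma_j-1}\,\mathrm{vol}(Q)}\cdot\frac{c_i}{c_j}\le B\,\mathrm{vol}(Q').$$
The boxes that are not strictly below a member of $\mathcal R$ are controlled by the constraints on the weights. Lemma 4 with $a=B$ gives $W\le CDB^2V_K(S)$. This proves (6).

*From sets to priors.* Suppose first that $\zeta$ is the indicator of a random set $Z$. Let $K$ be the intersection of $Z$ with the ball of radius $R$ about the origin. For any $T\subseteq X$, invariance and Fubini's theorem show that $E\,V_K(T)$ lies between $\mathrm{hit}(T)$ times the volumes of the balls of radii $R-\sqrt m$ and $R+\sqrt m$. Taking expectations in (6) and letting $R\to\infty$ gives $\mathrm{hit}(S^*)\le CDB^2\,\mathrm{hit}(S)$.

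For general $\zeta$, partition the space into random slabs as in Sect. 3, and give each slab an independent uniform mark in $[0,1]$. The set where $\zeta$ exceeds the mark has an invariant law, so the inequality holds for it. As the slab width tends to zero, the candidates fall in distinct slabs with probability tending to 1. The law of their labels then converges to the given prior, and the inequality passes to the limit. ∎

### 4.5 The Cost of Not Knowing the Prior

**Corollary 1.** *Fix $m$, and consider the worst candidate set of depth $D$, as $D\to\infty$.*

1. *For hierarchical features, the least slowdown achievable with any fixed loss $\kappa>1$ is $2^{\Theta(D/\log D)}$. For Euclidean features, the same holds with loss $D^2$.*
2. *In both spaces, the least loss achievable with slowdown 1 is $2^{\Theta(\sqrt D)}$.*

*These rates are unchanged if the algorithm is told the mean and the covariance of the labels.*

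**Proof:** For the lower bounds, use Theorem 1 with $w=\lceil3\log D\rceil$ and with $w=\lfloor\sqrt D/30\rfloor$. The upper bounds in part 1 follow from Theorems 2 and 3.

For part 2, Proposition 1 and Theorem 3 with $w=\lceil\sqrt D\rceil$ give an integer slowdown $\Lambda$ and a loss $\kappa$, both $2^{O(\sqrt D)}$. If $t\ge\Lambda$, any $t$ candidates split into $2\Lambda$ groups of size at most $\lfloor t/\Lambda\rfloor$. Hence
$$\mathrm{opt}(t)\le2\Lambda\,\mathrm{opt}(\lfloor t/\Lambda\rfloor)\le2\Lambda\kappa\,\mathrm{succ}_{\mathrm{LIF}}(t).$$
If $t<\Lambda$, then $\mathrm{opt}(t)\le\Lambda\,\mathrm{succ}_{\mathrm{LIF}}(1)$, because all candidates are equally likely to be targets. ∎

For $D=O(\log n)$ the upper bounds read $n^{O(1/\log\log n)}$ and $2^{O(\sqrt{\log n})}$. The sets of Theorem 1 have $D=\Theta(\log n)$, so the exponents are also tight in terms of $n$.

## 5 Comparison with FLNN and VSLE

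We recall the two algorithms of [2]. FLNN queries the candidate farthest from those already queried. VSLE queries the candidate with the largest linear least-squares estimate of its label. We give VSLE the exact mean and covariance.

**Proposition 2.** *Let $s\ge16$ be a power of two. There are a binary hierarchy of depth $O(\log s)$ with $n=s^3+s^2$ candidates, and an invariant prior, for which $\mathrm{opt}(s^2)\ge0.4$. From any first candidate, both FLNN and VSLE succeed within $s^3/32$ queries with probability at most $3/s$.*

**Proof:** Each word consists of three consecutive fields, naming a group, a bundle within the group, and a member of the bundle. There are $s$ small groups, each consisting of one bundle of $s$ candidates. There is also one large group, consisting of $s^3$ bundles of one candidate each.

With probability $1-1/s$, each group is independently active with probability $1/s$, and each member of an active group is independently a target with probability $1/s$. With the remaining probability $1/s$, each bundle receives a common label by an independent fair coin. Querying the small groups completely succeeds with probability at least $\frac{15}{16}(1-e^{-0.63})>0.4$.

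A set with at most one candidate per bundle contains a target with probability at most $1/s+1/s+s\cdot s^{-2}=3/s$. The three terms account for the second kind of scene, the large group, and the small groups. FLNN does not revisit a bundle while an unvisited one remains. We show that VSLE does not revisit a bundle in its first $s^3/32$ queries.

The covariance is
$$\alpha_0+\alpha_1[\text{same group}]+\alpha_2[\text{same bundle}]+\alpha_3[x=y],$$
where $\alpha_0\ge0$, $0<\alpha_1\le s^{-3}$, $\alpha_2=1/(4s)$ and $0<\alpha_3\le s^{-2}$. Let $p$ be the mean. After negative answers, the estimate of $l(x)$ is
$$p\Big(1-\sum_ya_y\,\mathrm{cov}(l(x),l(y))\Big).$$
Here $y$ ranges over the queried candidates, $\Sigma$ is their covariance matrix, and $a=\Sigma^{-1}\mathbf 1$.

Suppose that no bundle has been revisited. Then $a_y=\lambda/(k_y\alpha_1+\alpha_2+\alpha_3)$, where $k_y$ counts the queries in the group of $y$, and $\lambda=1-\alpha_0\sum_ya_y>0$. An unqueried member of a visited small group has estimate
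$$\frac{p\lambda\,\alpha_3}{\alpha_1+\alpha_2+\alpha_3}\le\frac{4p\lambda}s.$$
After $k\le s^3/32$ queries in the large group, an unqueried member of that group has estimate
$$\frac{p\lambda(\alpha_2+\alpha_3)}{k\alpha_1+\alpha_2+\alpha_3}\ge\frac{p\lambda}{1+s/8}>\frac{4p\lambda}s.$$
So the next query does not revisit a bundle either. ∎

On these tasks both algorithms need $\Omega(n)$ queries to reach a constant success probability. The ideal observer needs at most $n^{2/3}$ queries, and by Theorem 2, LIF needs at most $n^{2/3+o(1)}$.

## 6 Discussion

In the deterministic model of [2], one scan order is worst-case optimal without knowledge of the task. We have shown to what extent this remains true in the stochastic model. For the feature spaces considered here, at logarithmic depth, complete knowledge of an invariant prior is worth only subpolynomial factors. Knowledge of its second order statistics does not improve the worst-case rates. The priced cover of Proposition 1 also refines the observation of Duncan and Humphreys [7]: a cluster of similar items can be dismissed after a quota of queries, and the appropriate quota depends on its scale.

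The guarantees are asymptotic and concern the first target. We have not optimized the constants, and we make no claim about performance on small scenes. Two questions remain open. The first is whether the polylogarithmic loss for Euclidean features can be reduced to a constant while the slowdown stays subpolynomial. The second is what happens when the Euclidean dimension grows with $n$.

## References

1. T. Austin and D. Panchenko. A hierarchical version of the de Finetti and Aldous–Hoover representations. *Probability Theory and Related Fields*, 159:809–823, 2014.
2. T. Avraham and M. Lindenbaum. Dynamic visual search using inner-scene similarity: Algorithms and inherent limitations. In *ECCV*, LNCS 3022, pages 58–70, 2004.
3. T. Avraham, Y. Yeshurun, and M. Lindenbaum. Predicting visual search performance by quantifying stimuli similarities. *Journal of Vision*, 8(4):9, 2008.
4. J. Bourgain. The discretized sum-product and projection theorems. *Journal d'Analyse Mathématique*, 112:193–236, 2010.
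5. S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos, and R. Zhang. Pandora's box with correlations: Learning and approximation. In *FOCS*, 2020.
6. S. Dughmi, M. Haghifam, and Y.H. Kalayci. Adaptive generate-rank-verify: Inference-time search with costly verification. arXiv:2605.17609, 2026.
7. J. Duncan and G.W. Humphreys. Visual search and stimulus similarity. *Psychological Review*, 96:433–458, 1989.
8. U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40:219–234, 2004.
9. R. Garnett, Y. Krishnamurthy, X. Xiong, J. Schneider, and R. Mann. Bayesian optimal active search and surveying. In *ICML*, 2012.
10. H. Jiang and A. Rostamizadeh. Active covering. In *ICML*, 2021.
11. M.E. Johnson, L.M. Moore, and D. Ylvisaker. Minimax and maximin distance designs. *Journal of Statistical Planning and Inference*, 26:131–148, 1990.
12. R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15:153–155, 1968.
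13. C. Koch and S. Ullman. Shifts in selective visual attention: Towards the underlying neural circuitry. *Human Neurobiology*, 4:219–227, 1985.
14. L.A. Levin. Universal sequential search problems. *Problems of Information Transmission*, 9(3):265–266, 1973.
15. R. Lyons. Random walks, capacity and percolation on trees. *Annals of Probability*, 20:2043–2088, 1992.
16. P. Mattila. Hausdorff dimension and projections related to intersections. arXiv:2005.04947, 2020.
17. R. Pemantle and Y. Peres. Domination between trees and application to an explosion problem. *Annals of Probability*, 22:180–194, 1994.
18. A. Treisman and G. Gelade. A feature-integration theory of attention. *Cognitive Psychology*, 12:97–136, 1980.
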